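# Right/Wrong Scores Generically Determine Polytomous Fused Latent and Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests often record less than they observe. A test taker picks one of several options, and the data keep only whether the pick was right. We ask what this costs in the fused latent and graphical model of Nussbaum and Giesen, where polytomous items interact both directly and through conditionally Gaussian traits. Suppose that there is at least one trait, and that the test has $d\ge13$ items with at most three options, or $d\ge30$ items with at most $2^{d/2}/(34d)$ wrong options. Then, for all direct interactions and almost all loadings, the distribution of the scores determines the distribution of the full responses among all pairwise models on the same options, up to renaming wrong options. The bound on the number of options is optimal up to a constant factor, and the trait cannot be omitted. For a fixed, sufficiently long test, bounded-degree direct interactions and the number of traits can generically be estimated from scores alone. The cost lies in the sample size. With one trait, no direct interactions, and loadings of order $d^{-1/2}$, calibrating an item with $\eta$ wrong options against $d$ known, discriminating items takes order $d^{2\eta-1}$ test takers instead of order $d$.

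## 1 Introduction

Item response theory (IRT) infers latent traits from answers to test items. Polytomous IRT models the option that was chosen, while dichotomous IRT models only whether it was right. Many dichotomous datasets are produced by scoring polytomous responses. In this work, we study how much of the polytomous model survives this step.

We use the model of [Nussbaum and Giesen, 2020]. Item $i\in[d]$ has the options $\mathcal X_i=\{0,\dots,m_i\}$, where $m_i\ge1$. We write $\mathcal X=\prod_i\mathcal X_i$, $m=\sum_i m_i$, and $\eta=\max_i m_i$. The vector $\overline x\in\{0,1\}^m$ holds the indicators of the non-zero options of $x\in\mathcal X$. Responses and traits $z\in\mathbb R^r$ have the joint density

$$p(x,z)\propto\exp\left\{\tfrac12\overline x^\top S\,\overline x+z^\top R\,\overline x-\tfrac12z^\top z\right\},$$

with *direct interactions* $S\in\mathrm{Sym}(m)$ and *loadings* $R\in\mathbb R^{r\times m}$. The responses alone follow

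$$p(x)\propto\exp\left\{\tfrac12\overline x^\top\Theta\,\overline x\right\},\qquad \Theta=S+L,\quad L=R^\top R.\tag{1}$$

The *graph* of $S$ joins items $i\ne j$ if the group $S_{ij}\in\mathbb R^{m_i\times m_j}$ is non-zero. Off-diagonal entries of $S_{ii}$ have no effect, so we take these groups to be diagonal. A *pairwise model* is a distribution of the form (1) with an arbitrary symmetric $\Theta$.

A *scoring rule* partitions each $\mathcal X_i$ into at least two *classes*, and the score $y(x)$ lists the classes of $x_1,\dots,x_d$. Right/wrong scoring has the classes $\{0\}$ and $\{1,\dots,m_i\}$. Cutting a rating scale at its midpoint is another example. Throughout, the rule is fixed and known. The data then follow the *score distribution*

$$(\Pi p)(y)=\sum_{x:\,y(x)=y}p(x).\tag{2}$$

A *relabeling* $\pi:\mathcal X\to\mathcal X$ permutes the options within each class. Clearly, $p$ and $p\circ\pi$ have the same score distribution. Our question is whether anything else is lost. For instance, can right/wrong data reveal that a wrong option of one item interacts directly with a wrong option of another, although neither is ever recorded?

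## 2 Contributions and Related Work

We show that generically they can. With at least one trait and enough items, the score distribution determines Model (1) up to relabeling, for every $S$ and almost every $R$ (Theorem 1). About $2\log_2\eta$ items are enough. In Section 4, we derive a consistent estimator and find the exact order of the sample size for an item calibration problem. In Section 5, we show that Theorem 1 fails for chains and grids without a trait, and that it fails if the permitted number of options is multiplied by 68. All results concern the model. They do not recover the answers of an individual.

[Nussbaum and Giesen, 2020] disentangle $S$ and $L$ from full responses, following [Chandrasekaran *et al.*, 2012] for Gaussian and [Chen *et al.*, 2018] for dichotomous variables. The recent identifiability analysis of questionnaire spin models by [Armanetti *et al.*, 2026] also uses full responses. [Bock, 1972] showed that wrong options sharpen trait estimates, and [Jansen and Roskam, 1986] asked which IRT models keep their form under dichotomization. Model (2) is an indirectly observed log-linear model in the sense of [Haberman, 1974]. We know of no earlier result that inverts the scoring map for Model (1).

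The closest general results concern hidden variables. Functions of Markov chains typically do not identify the chain [Gilbert, 1959]. [Allman *et al.*, 2009] prove generic identifiability when a finite hidden state makes three blocks of observations independent. In Model (1), all pairs of items interact, so no set of items separates the others. [Cueto *et al.*, 2010] and [Montúfar and Morton, 2017] compute dimensions of marginals of exponential families that have a hidden-visible Kronecker structure. Model (2) lacks this structure, and a dimension count yields only finitely many solutions, whereas we prove uniqueness.

We borrow several ideas. Evaluating a Jacobian at a degenerate point built from an error-correcting code goes back at least to the last two works. We use the code of [Melas, 1960], and we place it in the frequency domain. Deducing global uniqueness from local uniqueness with one item to spare is analogous to a theorem of [Tanigawa, 2015] on graph rigidity. The minors in Corollary 1 are classical in factor analysis [Anderson and Rubin, 1956]. The moment matching in Theorem 3 is familiar from finite mixtures [Wu and Yang, 2020].

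## 3 Identifiability of the Scored Model

We need a test that is long enough for its number of options.

**Assumption 1.** *Either $\eta\le2$ and $d\ge13$, or $d\ge30$ and $\eta\le 2^{d/2}/(34d)$.*

The tests studied by [Nussbaum and Giesen, 2020] have $\eta=2$ and $d\in\{36,45,72\}$, so all of them qualify.

It is convenient to allow complex, unnormalized weights. We write $1_b$ and $1_C$ for the indicators of an option $b$ and a class $C$. Let $\mathcal P_1$ be the complex span of the option indicators, and let $\mathcal P$ be the span of their pairwise products. The set $\mathcal M=\{e^\theta:\theta\in\mathcal P\}$ contains all pairwise models. Its elements can be written uniquely as

$$w(x)=w_0\prod_b a_b^{\overline x_b}\prod_{\{b,b'\}}B_{bb'}^{\overline x_b\overline x_{b'}}$$

with non-zero coefficients, where $b,b'$ are non-zero options of different items. Hence $\mathcal M$ is an algebraic torus of dimension $N+1$, where $N=m+\sum_{i<j}m_im_j$. For Model (1), we have $a_b=\exp(\Theta_{bb}/2)$ and $B_{bb'}=\exp(\Theta_{bb'})$.

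The map $\Pi$ is linear, and $\Pi(1_Cf)=1_C\Pi f$ because $1_C$ is a function of the score. We call $w\in\mathcal M$ *regular* if, for every class $C$ and every $q\in\mathcal P$,

$$1_C\,\Pi(wq)=0\quad\Longrightarrow\quad 1_C\,q=0.\tag{3}$$

At a regular point $w=e^\theta$, the differential $q\mapsto\Pi(wq)$ of $\theta\mapsto\Pi e^\theta$ is injective. Condition (3) says that this remains true after conditioning on the score of one item.

**Lemma 1.** *Under Assumption 1, the regular points form a non-empty Zariski-open subset of $\mathcal M$.*

*Proof.* For fixed $C$, Condition (3) is a full-rank condition on a matrix that is linear in $w$. Since $\mathcal M$ is irreducible, it suffices to find one point for each $C$.

Say that $C$ belongs to item $d$, and restrict all functions to $x_d\in C$. Merging classes of the other items only makes (3) harder to satisfy. So we may assume that their scores form a vector $y\in\mathbb F_2^{d-1}$. Let $e_1,\dots,e_{d-1}$ be the standard basis and let $\chi_u(y)=(-1)^{u^\top y}$.

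*Step 1: a degenerate point.* Choose a *leading* option in $C$ and in both classes of each item $i<d$. Call the remaining options of these classes *minor*. Each item has at most $\eta-1$ minor options.

The *features* of item $i$ are the indicators of its minor options and, if $i<d$, the function $\chi_{e_i}$. Together with $1$, they form a basis for the functions of $x_i$. Thus the products of at most two features of distinct items form a basis of the restricted space $\mathcal P$.

Given a frequency $u_b\in\mathbb F_2^{d-1}$ for each minor option $b$, put

$$w_t(x)=\prod_{b\text{ minor}}\bigl(t\,\chi_{u_b}(y(x))\bigr)^{1_b(x)},\qquad t\neq0.$$

This is a product of non-zero factors that each involve at most two items, so $w_t\in\mathcal M$.

Let $q$ be a basis element that contains $j$ minor indicators. In $\Pi(w_tq)$, the term of lowest order in $t$ has all other items at leading options. So, as $t\to0$, the function $t^{-j}\Pi(w_tq)$ converges to the product obtained from $q$ by replacing each minor indicator $1_b$ of an item $i$ with

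$$\tfrac12(\chi_{u_b}\pm\chi_{u_b+e_i})\quad\text{if }i<d,\qquad\qquad\chi_{u_b}\quad\text{if }i=d.$$

The sign is determined by the class of $b$. These limits are non-zero. We will choose the frequencies so that the limits have disjoint Fourier supports. They are then linearly independent, and (3) holds for small $t\ne0$.

*Step 2: field sizes.* Let $k$ be the least even integer with $2^k>3d$, so that $k\ge6$ and $2^k\le12d$. Let $\ell=0$ if $\eta\le2$, and $\ell=\lceil\log_2\max\{d,\eta\}\rceil$ otherwise. We claim that

$$2k+2\ell\le d-1.\tag{4}$$

For $\eta\le2$, this holds because $k=6$ when $13\le d\le21$, and $12d\le2^{(d-1)/2}$ when $d\ge22$. Otherwise $d\ge30$, which gives $34d^2\le2^{d/2}$. Hence

$$2^{k+\ell}\le24d\max\{d,\eta\}\le\tfrac{24}{34}\,2^{d/2}<2^{(d-1)/2}.$$

*Step 3: a code that identifies items.* Let $F=\mathbb F_{2^k}$, let $\zeta$ generate $F^\times$, and let $\omega\in F^\times$ have order three. Put $\tau(\alpha)=(\alpha,\alpha^{-1})\in F^2$. For $\alpha\ne\beta$, the sum

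$$\tau(\alpha)+\tau(\beta)=\bigl(\alpha+\beta,\ (\alpha+\beta)/(\alpha\beta)\bigr)$$

is non-zero and determines $\{\alpha,\beta\}$. Moreover, $\tau(\alpha)=\tau(\omega\alpha)+\tau(\omega^2\alpha)$. Together, these facts give the following property.

$(\ast)$ A set of at most two elements from distinct cosets of $\langle\omega\rangle$ is determined by the sum of their $\tau$-values.

The elements $\zeta^1,\dots,\zeta^d$ lie in distinct cosets, because $d\le(2^k-1)/3$.

Define a linear map $H:\mathbb F_2^{d-1}\to F^2$ by $He_i=\tau(\zeta^i)$. A dependence among $He_1,\dots,He_{2k}$ would give a non-zero binary polynomial of degree less than $2k$ that vanishes at $\zeta$ and $\zeta^{-1}$. Each of these has $k$ conjugates. They are not conjugate to each other, since $2^k-1$ does not divide $2^j+1$ for $0\le j<k$. So no such polynomial exists, and $H$ is onto.

Choose $g_i$ with $Hg_i=\tau(\omega\zeta^i)$ for each $i\in[d]$. Then $H(g_i+e_i)=\tau(\omega^2\zeta^i)$ for $i<d$.

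*Step 4: a code that identifies options.* For a minor option $b$ of item $i$, we set $u_b=g_i+s_b$ with $s_b\in\ker H$. If $\eta\le2$, take $s_b=0$.

Otherwise, use (4) to embed $\mathbb F_{2^\ell}^2$ in $\ker H$. Give the items distinct labels $\gamma_i\in\mathbb F_{2^\ell}$, give the minor options of each item distinct labels $\alpha_b\in\mathbb F_{2^\ell}$, and take $s_b=(\alpha_b,\gamma_i\alpha_b)$.

In both cases, $s_b$ determines $b$ once its item is known. Likewise, $s_b+s_{b'}$ determines $b$ and $b'$ once their two distinct items are known.

Now let $u$ be a frequency in the support of one of the limits. It is a sum of at most two terms of the form $e_i$, $u_b$, or $u_b+e_i$, which come from distinct items. By $(\ast)$, the vector $Hu$ reveals these items and the form of each term. Subtracting the corresponding vectors $e_i$, $g_i$, or $g_i+e_i$ from $u$ leaves $0$, $s_b$, or $s_b+s_{b'}$, which reveals the options. So $u$ determines the basis element, and the supports are disjoint. ∎

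Lemma 1 gives local identifiability. The next lemma rules out distant solutions, including limits of pairwise models. We write $\overline{\mathcal M}$ for the Zariski closure of $\mathcal M$ in $\mathbb C^{\mathcal X}$.

**Lemma 2.** *Under Assumption 1, there is a non-empty Zariski-open set $\mathcal M^\circ\subset\mathcal M$ of regular points, invariant under scaling, with the following property. If $w\in\mathcal M^\circ$, $w'\in\overline{\mathcal M}$, and $\Pi w'=\Pi w$, then $w'=w\circ\pi$ for a relabeling $\pi$.*

*Proof.* Let $\mathcal B\subset\overline{\mathcal M}$ be the complement of the regular points of $\mathcal M$. By Lemma 1, $\mathcal B$ is closed of dimension at most $N$, and $\mathcal V=\overline{\Pi\mathcal M}$ is irreducible of dimension $N+1$. Let $\mathcal W$ be the union of $\overline{\Pi\mathcal B}$ and the singular locus of $\mathcal V$. Then $\dim\mathcal W\le N$, and we set

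$$\mathcal M^\circ=\{w\in\mathcal M:\Pi w\notin\mathcal W\}.$$

All these sets are invariant under scaling.

Let $w,w'$ be as in the statement. Both are regular points of $\mathcal M$. So $\theta\mapsto\Pi e^\theta$ is a local biholomorphism to the manifold $\mathcal V\setminus\mathcal W$ at a logarithm of either point. We obtain a holomorphic map $\sigma$ from a connected neighborhood of $\log w$ to a neighborhood of $\log w'$ with $\sigma(\log w)=\log w'$ and

$$\Pi e^{\sigma(\theta)}=\Pi e^\theta,\tag{5}$$

where all $e^\theta$ and $e^{\sigma(\theta)}$ are regular. Its differential $A=D\sigma(\theta)$ is invertible and satisfies

$$\Pi(e^{\sigma(\theta)}Aq)=\Pi(e^\theta q)\qquad\text{for all }q\in\mathcal P.\tag{6}$$

We show that $A$ comes from a relabeling, for every $\theta$ in the neighborhood.

*Step 1: $A$ commutes with class indicators.* Suppose that $q$ and $1_Cq$ lie in $\mathcal P$. By (6),

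$$\Pi\bigl(e^{\sigma(\theta)}A(1_Cq)\bigr)=1_C\,\Pi\bigl(e^{\sigma(\theta)}Aq\bigr).$$

Condition (3) for $C$ shows that $A(1_Cq)$ and $Aq$ agree on $C$. Condition (3) for the other classes of the same item shows that $A(1_Cq)$ vanishes on them. Hence

$$A(1_Cq)=1_C\,Aq.\tag{7}$$

*Step 2: $A$ preserves items.* Let $f$ be an option indicator of item $i$. By (7), $1_CAf\in\mathcal P$ for every class $C$.

Given any two items, take $C$ from a third one. Mixed differences of $1_CAf$ in these three items vanish. Moving the third item from outside $C$ into $C$, we see that the mixed differences of the pairwise function $Af$ in the first two items vanish. Thus $Af\in\mathcal P_1$.

Next, let $C$ be the class of the option indicated by $f$. Then $f=1_Cf$, so $Af=1_CAf$. An additive function that vanishes whenever $x_i\notin C$ depends only on $x_i$. So $Af$ is a function of $x_i$ that is supported on $C$.

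*Step 3: $A$ is multiplicative.* Step 2 holds for all $\theta$. Therefore the second derivative $D^2\sigma[f,q]$ depends only on $x_i$, for every $q\in\mathcal P$.

Let $g\in\mathcal P_1$ and let $C$ be a class of an item $j\ne i$. Differentiating (7) with $q=g$ in the direction $f$ gives

$$D^2\sigma[f,1_Cg]=1_C\,D^2\sigma[f,g].$$

Both second derivatives depend only on $x_i$. Taking $x_j\notin C$ shows that the left side is zero. Taking $x_j\in C$ then shows that $D^2\sigma[f,g]=0$.

Now we differentiate (5) in the directions $f$ and $g$ and use (6):

$$\Pi(e^{\sigma(\theta)}Af\cdot Ag)=\Pi(e^\theta fg)=\Pi\bigl(e^{\sigma(\theta)}A(fg)\bigr).$$

Since $Af\cdot Ag\in\mathcal P$, regularity gives $A(fg)=Af\cdot Ag$.

*Step 4: integration.* On the functions of $x_i$, the map $A$ is an algebra automorphism, so it permutes the option indicators. By Step 2, it does so within classes. Products of option indicators span $\mathcal P$, and therefore $Aq=q\circ\pi$ for a relabeling $\pi$. By continuity, $\pi$ does not depend on $\theta$.

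It follows that $\sigma(\theta)=\theta\circ\pi+\kappa$ for a fixed $\kappa\in\mathcal P$. Equation (5) becomes

$$\sum_{x:\,y(x)=y}\bigl(e^{\kappa(x)}-1\bigr)e^{\theta(\pi(x))}=0\qquad\text{for all }y.$$

The linear forms $\theta\mapsto\theta(x)$ are distinct, so their exponentials are linearly independent on every open set. Hence $e^\kappa=1$ and $w'=w\circ\pi$. ∎

Lemma 2 does not yet apply to Model (1). Group-sparse plus low-rank matrices typically form a null set, which could miss $\mathcal M^\circ$ entirely. A single trait prevents this, because low rank is not an algebraic constraint in the coordinates $(a,B)$.

**Lemma 3.** *Fix $S$ and $r\ge1$. For almost every $R\in\mathbb R^{r\times m}$, a given non-zero polynomial in $(a,B)$ does not vanish at Model (1).*

*Proof.* Let $R_b$ denote the columns of $R$. We have

$$a_b=e^{S_{bb}/2}e^{R_b^\top R_b/2},\qquad B_{bb'}=e^{S_{bb'}}e^{R_b^\top R_{b'}}.$$

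The quadratic forms in the exponents are linearly independent. So the polynomial becomes a finite sum $\sum_jc_je^{Q_j(R)}$, with $c_j\ne0$ and distinct quadratic forms $Q_j$.

Choose $R_0$ such that the values $Q_j(R_0)$ are distinct. Along $R=\sqrt t\,R_0$, we obtain a non-zero exponential sum in $t$. The function of $R$ is thus real-analytic and not identically zero, so its zero set is null. ∎

**Theorem 1.** *Let Assumption 1 hold, and fix $r\ge1$ and any $S$. For almost every $R\in\mathbb R^{r\times m}$, the only pairwise models on $\mathcal X$ with the same score distribution as Model (1) are its relabelings.*

*Proof.* By scaling invariance, $\mathcal M\setminus\mathcal M^\circ$ lies in the zero set of a non-zero polynomial in $(a,B)$. By Lemma 3, Model (1) lies in $\mathcal M^\circ$ for almost every $R$. Now apply Lemma 2. ∎

The theorem needs neither sparsity nor incoherence. It does exclude a null set of loadings, so it makes no claim about constrained families such as the partial credit model.

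Relabelings also act on decompositions. We have $\overline{\pi(x)}=T\overline x+t$ with $T$ block diagonal and invertible. So $L$ becomes $T^\top LT$, the groups $S_{ij}$ with $i\neq j$ become $(T^\top ST)_{ij}$, and the diagonal of $S$ absorbs the remaining single-item terms. The graph and the rank are unchanged.

**Corollary 1.** *In the setting of Theorem 1, the following hold for almost every $R$.*

*(a) Suppose that the graph of $S$ has maximum degree at most $\Delta$, and that $d\ge2(r+1)(\Delta+1)$. Then every pair $(S',L')$ with maximum degree at most $\Delta$, rank at most $r$, and the same score distribution is a relabeling of $(S,L)$.*

*(b) If some class contains two options, then the score distribution is not a pairwise model in the scores.*

*Proof.* (a) After relabeling, both pairs define the same distribution. Fix non-zero options $b,b'$ of items $i,j$, where $i=j$ is allowed. We work in the union of the two graphs.

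Choose $r$ items other than $i$ outside the closed neighborhood of $j$. Then choose $r$ items other than $j$ outside the closed neighborhoods of $i$ and of the first $r$ items. This is possible because $d\ge(r+1)(2\Delta+1)+1+r$. Taking one non-zero option from each chosen item gives index sets $I$ and $J$.

Both $S$ and $S'$ vanish on the blocks $(I,J)$, $(b,J)$, and $(I,b')$. For almost every $R$, any $r$ of its columns are independent, so $\Theta_{IJ}=R_I^\top R_J$ is invertible. Since both ranks are at most $r$, the Schur complements vanish:

$$L_{bb'}=\Theta_{bJ}\,\Theta_{IJ}^{-1}\,\Theta_{Ib'}=L'_{bb'}.\tag{8}$$

Hence $L=L'$, and then $S=S'$.

(b) Otherwise, $(\Pi p)(y(x))\prod_i\nu_i(x_i\mid y_i)$ would be a pairwise model for every choice of positive distributions $\nu_i$ within the classes. This gives infinitely many models with the same score distribution, contradicting Theorem 1. ∎

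By part (b), a dichotomous fused model is generically misspecified for scored data from Model (1). The higher-order interactions that it omits are what identifies the wrong options.

## 4 Consistency Analysis

We now observe $n$ independent score vectors. We first fix the test and let $n$ grow. Then we study how the sample size must scale with $d$.

### 4.1 Recovery of the Decomposition

Let $\hat p$ be the empirical score distribution, and let $\varepsilon_n=(1+\sqrt{\log n})/\sqrt n$. Call $(S,L)$ *feasible* if $L\succeq0$, the graph of $S$ has maximum degree at most $\Delta$, and its score distribution is within Euclidean distance $\varepsilon_n$ of $\hat p$. Among the feasible pairs of least rank, let $(S_n,L_n)$ have the fewest edges.

**Theorem 2.** *Let Assumption 1 hold, let $r\ge1$, let $S^\star$ have maximum degree at most $\Delta$, and let $d\ge2(r+1)(\Delta+1)$. For almost every $R^\star\in\mathbb R^{r\times m}$, there are constants $c^\star$ and $n_0$, depending on the model, with the following property. If $n\ge n_0$, then with probability at least $1-1/n$, a relabeling of $(S_n,L_n)$*

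*(a) differs entrywise from $(S^\star,L^\star)$ by at most $c^\star\varepsilon_n$, and*

*(b) has the graph of $S^\star$ and rank $r$.*

*Proof.* We may assume that the true distribution $p^\star$ lies in $\mathcal M^\circ$ and that any $r$ columns of $R^\star$ are independent.

We have $\mathbb E\|\hat p-\Pi p^\star\|_2\le n^{-1/2}$, and one sample changes this distance by at most $\sqrt2/n$. By McDiarmid's inequality, the true pair is feasible with probability at least $1-1/n$. On this event, $\operatorname{rank}L_n\le r$, and the fitted distribution $p_n$ satisfies $\|\Pi p_n-\Pi p^\star\|_2\le2\varepsilon_n$.

Consider any sequence of pairwise models whose score distributions tend to $\Pi p^\star$. Its limit points in the probability simplex lie in $\overline{\mathcal M}$, so by Lemma 2 they are relabelings of $p^\star$. Hence, for large $n$, a relabeling of $p_n$ lies in any prescribed neighborhood of $p^\star$. The map $\theta\mapsto\Pi e^\theta$ has an injective differential at $\log p^\star$, and so this relabeling satisfies $\log p_n-\log p^\star=O(\varepsilon_n)$.

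The same bound follows for the diagonal and the between-item entries of $\Theta_n-\Theta^\star$. For large $n$, all the blocks $(\Theta_n)_{IJ}$ that occur in (8) are therefore invertible. This gives $\operatorname{rank}L_n=r$, and applying the formula in (8) to both pairs gives (a).

By (a), every true edge is present for large $n$. There are no further edges, because the true pair is feasible and has the same rank. ∎

We do not claim that this estimator can be computed efficiently. Also, its constants are not uniform in $d$. The next result shows that a substantial dependence on $d$ is unavoidable.

### 4.2 The Sample Size for Calibrating an Item

Consider $d$ items with known parameters, one trait, no direct interactions, and right/wrong scores $y_i=\mathbf 1[x_i\ne0]$. Their loadings are $\rho_{ik}/\sqrt d$, where $|\rho_{ik}|\le1/2$ and $\rho_{i0}=0$. With this scaling, the entries of $L$ are of order at most $1/d$.

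Write $P_0$ and $\mathbb E_0$ for this model. Let $\xi$ be the trait minus its mode under $P_0$. We assume that the scores discriminate, in the sense that

$$\frac1d\sum_{i=1}^d\lambda_i^2\ge\lambda^2>0,\qquad\text{where }\lambda_i=\operatorname{Cov}(y_i,\rho_{i,x_i}\mid\xi=0).$$

We add a new item with $\eta$ wrong options and no direct interactions. Its $k$-th wrong option has odds $a_ke^{\rho_k\xi/\sqrt d}$ against the right one. The unknown parameter $\vartheta=(a_k,\rho_k)_{k\in[\eta]}$ lies in a fixed product $\mathcal K$ of non-degenerate compact intervals. The intervals for the $a_k$ are positive, and those for the $\rho_k$ are pairwise disjoint, which fixes the labeling. If $y_0$ denotes the score of the new item, the extended model is

$$P_\vartheta(y_0,y,\xi)=\frac{P_0(y,\xi)\,\phi_\vartheta(\xi)^{y_0}}{1+\mathbb E_0\phi_\vartheta},\qquad\phi_\vartheta(\xi)=\sum_{k=1}^\eta a_ke^{\rho_k\xi/\sqrt d}.\tag{9}$$

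**Theorem 3.** *In this setting, for all $d\ge d_0$ and $n\ge1$, the minimax error from $n$ score vectors is*

$$\inf_{\hat\vartheta}\sup_{\vartheta\in\mathcal K}\mathbb E\|\hat\vartheta-\vartheta\|_2\asymp\min\left\{1,\sqrt{d^{2\eta-1}/n}\right\}.$$

*If the response to the new item is recorded in full, it is $\asymp\min\{1,\sqrt{d/n}\}$. The implied constants and $d_0$ depend only on $\mathcal K$ and $\lambda$.*

*Proof.* The log-density of $\xi$ under $P_0$ has second derivative

$$-1+\frac1d\sum_i\operatorname{Var}(\rho_{i,x_i}\mid\xi)\in[-1,-3/4].$$

So the density lies between constant multiples of $e^{-\xi^2/2}$ and $e^{-3\xi^2/8}$.

Put $K=2\eta-1$ and $M_j(\vartheta)=\sum_ka_k\rho_k^j$. The map $M=(M_0,\dots,M_K)$ is injective on $\mathcal K$, because a signed measure with at most $2\eta$ atoms vanishes if its moments up to order $K$ do. Up to column scaling, its Jacobian is a confluent Vandermonde matrix, which is invertible. By compactness, $M$ is bi-Lipschitz on $\mathcal K$. Expanding the exponentials gives

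$$\phi_\vartheta(\xi)=\sum_{j=0}^K\frac{M_j(\vartheta)\,\xi^j}{j!\,d^{j/2}}+E_\vartheta(\xi),\qquad\|\nabla_\vartheta E_\vartheta(\xi)\|_2\lesssim d^{-(K+1)/2}e^{c|\xi|},\tag{10}$$

where $c$ denotes a constant that may change from line to line.

*Lower bound.* Let $\vartheta$ be the center of $\mathcal K$. For small $t>0$, the inverse function theorem gives $\vartheta'\in\mathcal K$ with $M(\vartheta')=M(\vartheta)+(0,\dots,0,t)$ and $\|\vartheta'-\vartheta\|_2\asymp t$.

By (10), $|\phi_{\vartheta'}-\phi_\vartheta|\lesssim td^{-K/2}e^{c|\xi|}$. Also, $\phi_\vartheta\gtrsim e^{-c|\xi|}$. The likelihood ratio of the two models (9) is therefore $1+O(td^{-K/2}e^{c|\xi|})$. Their $\chi^2$-divergence is $O(t^2d^{-K})$, even if $\xi$ is observed. Le Cam's two-point method, with $t$ a small multiple of $\min\{1,\sqrt{d^K/n}\}$, gives the lower bound.

*Upper bound.* Let $\psi_i(\xi)=P_0(y_i=1\mid\xi)$. Then $\psi_i'(0)=\lambda_i/\sqrt d$, and uniformly $\psi_i'=O(d^{-1/2})$ and $\psi_i''=O(d^{-1})$. Consider the statistic

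$$s=\frac{\sqrt d}{\sum_i\lambda_i^2}\sum_{i=1}^d\lambda_i\bigl(y_i-\psi_i(0)\bigr).$$

Given $\xi$, it is a sum of $d$ independent terms of size $O(d^{-1/2})$. Its conditional mean is $\xi+O(\xi^2/\sqrt d)$. Its conditional variance is $v+O(|\xi|/\sqrt d)$, where $v=\operatorname{Var}(s\mid\xi=0)=O(1)$. Each higher cumulant is $O(d^{-1/2})$.

Let $h_j$ be the Hermite polynomial with $\mathbb Eh_j(u+\mathcal N(0,v))=u^j$ for all $u$. Since moments are polynomials in cumulants,

$$\mathbb E_0[h_j(s)\mid\xi]=\xi^j+O\bigl((1+|\xi|)^{2j}/\sqrt d\bigr).$$

So the matrix $G=(\mathbb E_0[h_j(s)\xi^l])_{j,l=0}^K$ is within $O(d^{-1/2})$ of the moment matrix $(\mathbb E_0\xi^{j+l})_{j,l}$. The latter is uniformly positive definite by the lower bound on the density. Hence $G^{-1}$ is bounded for large $d$.

Let $h=(h_0,\dots,h_K)$ and $\mu(\vartheta)=\mathbb E_0[h(s)\phi_\vartheta(\xi)]$, which is a known function of $\vartheta$. By (10),

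$$\mu(\vartheta)=G\operatorname{diag}(d^{-j/2}/j!)\,M(\vartheta)+\mathbb E_0[h(s)E_\vartheta(\xi)],$$

and the last term has Lipschitz constant $O(d^{-(K+1)/2})$. For large $d$, it follows that

$$\|\mu(\vartheta')-\mu(\vartheta)\|_2\gtrsim d^{-K/2}\|\vartheta'-\vartheta\|_2.\tag{11}$$

Let $U(\vartheta')$ be the sample mean of $y_0h(s)-(1-y_0)\mu(\vartheta')$, and let $\hat\vartheta$ minimize $\|U\|_2$ over $\mathcal K$. By (9), $U(\vartheta)$ has mean zero and covariance $O(1/n)$ at the true parameter.

Let $\beta=P_\vartheta(y_0=0)\gtrsim1$, and let $\hat\beta$ be the corresponding sample frequency. Minimality gives $\hat\beta\|\mu(\hat\vartheta)-\mu(\vartheta)\|_2\le2\|U(\vartheta)\|_2$. Since $\mu$ is bounded and $\mathbb E|\hat\beta-\beta|\le n^{-1/2}$, we get $\mathbb E\|\mu(\hat\vartheta)-\mu(\vartheta)\|_2\lesssim n^{-1/2}$. Inequality (11) and the boundedness of $\mathcal K$ give the upper bound.

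*Full responses.* For the upper bound, apply the same estimator with $K=1$ to each wrong option $k$. Here, $y_0h(s)$ is replaced by $\mathbf 1[x_0=k]h(s)$, and $\phi_\vartheta$ is replaced by its $k$-th term. For the lower bound, moving $\rho_1$ by $t$ gives a $\chi^2$-divergence of $O(t^2/d)$. ∎

For example, merging "wrong" with "no answer" raises the sample size from order $d$ to order $d^3$. For an item with five options, right/wrong scoring raises it to order $d^7$.

## 5 Examples

Here we show that neither the trait nor the length requirement can be removed from Theorem 1.

### 5.1 Tests Without a Trait

The first example adapts the familiar ambiguity of functions of Markov chains.

**Proposition 1.** *Let $L=0$. Suppose that some item has at most two neighbors and has two options $b,b'$ in one class. Then a continuum of models with $L=0$ and the same graph share the score distribution.*

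*Proof.* Write the factors of $p$ that involve this item as $U_bV_b$ when it takes option $b$, and similarly for $b'$. Here, $U$ and $V$ are positive functions of the first and second neighbor, or constants if that neighbor is absent. The score distribution depends on these four functions only through $U_bV_b+U_{b'}V_{b'}$. This sum is unchanged by

$$U_b\mapsto U_b+tU_{b'},\qquad V_{b'}\mapsto V_{b'}-tV_b.$$

For small $t>0$, the factors stay positive and the graph stays the same. However, the probability of option $b$ increases strictly with $t$. ∎

The chains and grids in the simulations of [Nussbaum and Giesen, 2020] both contain such items under right/wrong scoring. Without a trait, they are not identifiable at any length. By Theorem 1, adding an arbitrarily weak generic trait makes them identifiable.

### 5.2 Short Tests

**Proposition 2.** *Suppose that $d\ge2$ and that every item has two classes.*

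*(a) If $r\ge1$ and $m_i=\eta\ge2\cdot2^{d/2}/d$ for all $i$, then, for every $S$ and almost every $R$, a continuum of pairwise models share the score distribution of Model (1).*

*(b) If $m_im_j>2^d$ for some $i\ne j$, then, for all parameters, the group $S_{ij}$ alone can be varied without changing the score distribution.*

*Proof.* (a) There are $N\ge\binom d2\eta^2\ge2^d$ parameters. The rational map from $(a,B)$ to the score distribution has Jacobian rank at most $2^d-1$. By Lemma 3, the rank is maximal at Model (1) for almost every $R$. The constant rank theorem then gives a fiber of positive dimension.

(b) The $2^d$ unnormalized score weights are affine functions of the $m_im_j$ numbers $B_{bb'}$ of this group. So there is a direction in which they are constant, and small steps in this direction preserve positivity. ∎

Thus the critical number of options is of order $2^{d/2}/d$. By part (b), a single direct interaction between two items with $\eta$ wrong options already requires $d\ge2\log_2\eta$, even if the graph and the loadings are known.

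## 6 Conclusion

We asked what is lost when responses from a polytomous fused latent and graphical model are scored. With a trait, generic loadings, and logarithmically many items, the model loses only the names of the merged options. Its direct and indirect interactions can still be disentangled if the graph is sparse enough. Without a trait this can fail, and in the calibration problem the sample size grows from order $d$ to order $d^{2\eta-1}$.

These results assume that the model holds exactly. It remains open whether the whole decomposition can be estimated efficiently from scores, and whether the exponent $2\eta-1$ persists when all items and their direct interactions are unknown.
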